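\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wit}{\mathit{wit}}

\begin{document}

\title{Dimension hierarchy of first-order logic\\ on finite ordered graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A first-order formula is \emph{$d$-dimensional} if each of its blocks of
existential (universal) quantifiers leaves at most $d$ variables free.
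The blocks may be arbitrarily long. We ask whether some fixed dimension
suffices for all first-order sentences on finite ordered graphs, as dimension
two does on words. We show that the hierarchy is instead strict at every level:
the statement that any $d+1$ vertices have a common neighbour has no
$d$-dimensional definition, even with arbitrary built-in relations.
We also determine the dimension of every finite set of equality-free,
possibly disjunctive, source-to-target dependencies. It is computable, and
built-in relations never lower it. In contrast, a linear order can lower the
dimension once key constraints are allowed.
The hierarchy theorem rests on a lower bound, tight up to a polylogarithmic
factor, for constant-depth circuits in which a single gate may evaluate
any DNF of constant width.
\end{abstract}

\section{Introduction}

Hierarchy questions are a classical theme of finite model theory.
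One fixes a syntactic resource and asks whether more of it gives more
expressive power. Such questions are often settled by games, but they become
much harder when the structures carry a linear order.
The best known example is the number of variables. It was long open whether
some $k$-variable logic $\FO^k$ captures first-order logic on finite ordered
graphs. Rossman \cite{rossman} gave a negative answer by proving a circuit
lower bound for cliques.

Hella and Kuusisto \cite{hk} introduced a different resource,
\emph{dimension}, which counts the variables left free by a block of like
quantifiers. They proved that the uniform one-dimensional fragment
$\mathrm{UF}_1$ is decidable, while the general one-dimensional fragment
$\GF_1$ and the strongly uniform two-dimensional fragment $\mathrm{SUF}_2$
are not. Later research has concentrated on dimension one; see for example
\cite{kk14,kk}. Over words, the one-dimensional fragment has the same
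expressive power as $\FO^2$ \cite{kk}. Since three variables suffice on words
\cite{ik}, dimension two already gives all first-order sentences there.

In this paper we ask whether a similar collapse takes place on finite ordered
graphs. We have not found the question in the literature.
Let $\GF_d$ denote the general $d$-dimensional fragment, and let
\[
\varepsilon_k\ :=\ \forall x_1...\forall x_k\exists y\,
\bigl(E(x_1,y)\wedge...\wedge E(x_k,y)\bigr).
\]
We prove that \emph{for every $d\geq 0$, the $\GF_{d+1}$-sentence
$\varepsilon_{d+1}$ is not expressible in $\GF_d$ on finite graphs, even with a
linear order or any other built-in relations}.
Dimension is a far more generous resource than the number of variables.
The logic $\GF_d$ contains $\FO^{d+1}$, and the existence of a clique of any
fixed size is a \emph{zero-dimensional} property. Thus our result implies that
the variable hierarchy is strict on ordered graphs, but cliques are of no use in
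proving it.

In addition to the hierarchy theorem, we obtain an exact classification for a
standard family of database constraints. For finite sets of equality-free,
possibly disjunctive, source-to-target dependencies, we show that the least
dimension of a definition on finite structures is computable, and is the same
with and without built-in relations. This is not a general law of first-order
logic. We give a dependency and two key constraints whose conjunction has
dimension two without an order and is one-dimensional with one.

The closest earlier results concern constant-depth circuits with AND and OR
gates. Building on the hyperclique bound of Amano \cite{amano}, Choudhury,
Limaye, Sreenivasaiah and Srinivasan \cite{clss} proved a size bound
$n^{k-\epsilon}$ for the $k$-orthogonal vectors problem with vectors of length
$n^{\epsilon}$. Chukhin \cite{chukhin} obtained $n^{k-\epsilon}$ gates for vectors of
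polylogarithmic length, and also for $k$-dominating set, which is the negation
of $\varepsilon_k$ on the complement graph. These bounds limit the number of
variables. They do not limit dimension, because the circuit of a
$d$-dimensional sentence can have size $n^v$ for any constant $v$.

We therefore charge only one gate for a whole quantifier block: a gate may
compute any DNF of constant width. We show that for fixed $k$, width and depth,
deciding whether any $k$ rows of a Boolean matrix with $n$ rows have a common
one still takes $n^k/(\log n)^{O(1)}$ gates, provided that the number of
columns is at least a suitable power of $\log n$. For ordinary circuits this
also sharpens the factor $n^{\epsilon}$ in \cite{chukhin} to a polylogarithm.

Several ingredients of the proof are borrowed. Comparing a random input with
one that has a planted feature follows Rossman \cite{rossman}. Showing that a
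rejected input is a ``limit'' of accepted ones is the idea behind Sipser's
finite limits \cite{sipser} and the fusion method \cite{wigderson}. The first
true input of a gate is used in a different way in \cite{chukhin}, and our
sensitivity estimate is a variant of those in \cite{lmn,boppana}. The new
point is that the \emph{witnesses} of a quantifier block can be stabilised at a
cost that depends only logarithmically on their number.

\section{Preliminaries}\label{prelim}

We let $[n]:=\{1,...,n\}$. Vocabularies are finite and relational.
Graphs are undirected and have no loops.

We identify an $n\times m$ Boolean matrix $M$ with the sequence $M_1,...,M_m$
of its columns, and each column with a subset of $[n]$. For $c\subseteq[n]$,
the matrix $M^{j\leftarrow c}$ is obtained by replacing the $j$-th column by
$c$. Let $n\geq k\geq 1$. The matrix $M$ is \emph{$k$-covering} if every
$k$-element subset of $[n]$ is included in some column.

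An \emph{ordinary circuit} has AND and OR gates of unbounded fan-in. Any wire
may be negated, and negations count towards neither size nor depth.
A \emph{$\delta$-random restriction} leaves each variable free with probability
$\delta$ and otherwise gives it a uniformly random value, independently for
different variables. We use the following two standard results.

\begin{theorem}[Switching lemma \cite{hastad}; see {\cite[Section 4.4]{odonnell}}]\label{switching}
Let $f$ be a DNF or a CNF of width at most $t$. After a $\delta$-random
restriction, the probability that $f$ has decision tree depth at least $t$ is
at most $(5\delta t)^t$.
\end{theorem}

\begin{theorem}[Efron--Stein inequality; see {\cite[Theorem 3.1]{blm}}]\label{efronstein}
Let $h$ be a bounded function of $m$ independent random variables. Then
$\Var(h)\leq\sum_{j\in[m]}\E\,\Var_j(h)$, where $\Var_j$ is the variance with
respect to the $j$-th variable, the others being fixed.
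\end{theorem}

\section{The $d$-dimensional fragment}

Let $d\geq 0$. The \emph{general $d$-dimensional fragment} $\GF_d$ is the least
set of formulae closed under the following rules.
\begin{enumerate}
\item Every atomic formula, including every equality, is in $\GF_d$.
\item Every Boolean combination of formulae of $\GF_d$ is in $\GF_d$.
\item If $\psi\in\GF_d$ and the formula $\exists y_1...\exists y_r\,\psi$ has at
most $d$ free variables, then $\exists y_1...\exists y_r\,\psi\in\GF_d$.
\end{enumerate}
A formula formed by the third rule is a \emph{block}. Universal blocks are
abbreviations. Apart from equality, the sentences of $\GF_1$ are those
considered in \cite{hk}. Notice that $\mathrm{SUF}_2\subseteq\GF_2$ and
$\varepsilon_k\in\FO^{k+1}\subseteq\GF_k$.

Let $\K$ be a class of finite $\tau$-structures. We say that $\K$ is
\emph{definable in $\GF_d$ with built-in relations} if there are a vocabulary
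$\sigma$ disjoint from $\tau$, a $\GF_d$-sentence $\varphi$ over
$\tau\cup\sigma$, and for each $r$ a $\sigma$-structure $\N_r$ with domain
$[r]$, such that
\[
\A\in\K\ \Leftrightarrow\ (\A,\N_r)\models\varphi
\]
for all $\tau$-structures $\A$ with domain $[r]$. There is no restriction on
the arities in $\sigma$ or on the structures $\N_r$. A definition that is
correct on all ordered expansions is a special case. Being a graph is
expressible in $\GF_0$, so for a class of graphs it is immaterial whether
$\varphi$ has to be correct on all $\{E\}$-structures or only on graphs.

\subsection{Intuitions underlying the lower bound}

A $d$-dimensional sentence computes boundedly many relations of arity at most
$d$. Each entry of such a relation is decided by a search through polynomially
many candidate witnesses, and checking \emph{one} candidate takes only
boundedly many earlier entries.

Choose a set $X$ of $k$ rows and a random matrix $B$ in which no column
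includes $X$. Repair $B$ by overwriting a few random columns with columns that
do include $X$. This can be done so that the repaired matrix $M$ is
independent of $X$. It follows that a fixed function of small depth can react to
the choice of the repair for only a few sets $X$.

We apply this to the binary digits of the \emph{least witness} of each entry.
If $d<k$, there are many more sets $X$ than digits. Hence for most $X$ and $B$,
every least witness is almost independent of the repair. An induction then
shows that these witnesses are valid in $B$ itself, and that no others
appear where there were none. The sentence thus treats $B$ as it treats a typical
repair of $B$. But $B$ is not $k$-covering, while a typical repair is.

\subsection{Translation into circuits}

A \emph{DNF-circuit of width $w\geq 1$} is an acyclic circuit with one input
node for each entry of a matrix and a designated output gate. Each gate is a
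disjunction of any number of distinct \emph{terms}. A term is a conjunction of
at most $w$ literals, and a literal is an input node, an earlier gate, or the
negation of one of these. Empty terms and empty disjunctions are allowed.
The \emph{depth} is the largest number of gates on a path. Input nodes and terms
are not counted as gates.

A class $\K$ of finite structures \emph{encodes $k$-covering} if there is a
constant $b$ such that for all large $n$, there is a map $M\mapsto\A(M)$ from
$n\times n$ matrices to structures with the following properties.
\begin{enumerate}
\item All the structures $\A(M)$ have the same domain, of size at most $bn$.
\item Whether a given tuple belongs to a given relation of $\A(M)$ is
determined by a fixed set of at most $b$ entries of $M$.
\item $\A(M)\in\K$ iff $M$ is $k$-covering.
\end{enumerate}

\begin{lemma}\label{translation}
Assume that $\K$ encodes $k$-covering and is definable in $\GF_d$ with built-in
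relations. Then the $k$-covering $n\times n$ matrices are recognised by
DNF-circuits of constant width and constant depth with $O(n^d)$ gates.
\end{lemma}
\begin{proof}
Let $\varphi$ be the defining sentence, and identify the common domain of the
structures $\A(M)$ with a set $[r]$. We introduce one gate for each block
$\exists\overline{y}\,\psi$ of $\varphi$ and each assignment to its at most $d$
free variables. The formula $\psi$ is a Boolean combination of atoms and
smaller blocks. Once values for $\overline{y}$ are chosen, equalities and
built-in atoms become constants, each remaining atom depends on at most $b$
entries of $M$, and each smaller block is given by one gate. Thus $\psi$ becomes
a DNF whose width is bounded in terms of $\varphi$ and $b$. The gate is the
disjunction of these DNFs over all values of $\overline{y}$. One more gate
computes $\varphi$ from its outermost blocks.
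\end{proof}

\section{The dimension hierarchy is strict}

\subsection{Stable witnesses determine the output}

Let $C$ be a DNF-circuit of width $w$ in which every gate has fewer than
$2^{\ell}$ terms, where $\ell\geq 1$. Number the terms of each gate $g$ as
$T_1,T_2,...$. Let $\wit_g(M)$ be the least $i$ such that $T_i$ is true on the
input $M$, and let $\wit_g(M)=0$ if there is none. We call the $\ell$ binary
digits of the functions $\wit_g$ the \emph{tests} of $C$.

Let $\mu$ be a probability distribution on matrices. A Boolean function is
\emph{$\eta$-stable under $\mu$} if it takes one of its two values with
probability at least $1-\eta$.

\begin{lemma}\label{limit}
Let $B$ be a matrix, let $M$ have distribution $\mu$, and let $(w+1)\ell\eta<1$.
Assume that each entry of $M$ agrees with the corresponding entry of $B$ with
probability at least $1-\eta$, and that every test of $C$ is $\eta$-stable
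under $\mu$. Then $\Pr[g(M)\neq g(B)]\leq\ell\eta$ for every gate $g$.
\end{lemma}
\begin{proof}
We use induction on the depth of $g$. Since the digits of $\wit_g$ are stable,
there is a number $i$ with $\Pr[\wit_g(M)=i]\geq 1-\ell\eta$. By the induction
hypothesis and the assumption on the entries, each term $T$ of $g$ satisfies
$\Pr[T(M)\neq T(B)]\leq w\ell\eta$. As $(w+1)\ell\eta<1$, for each individual
term $T$ there is a matrix $M$ such that
\[
\wit_g(M)=i\quad\text{and}\quad T(M)=T(B).
\]
If $i\neq 0$, we apply this to $T_i$ and get $T_i(B)=1$, whence $g(B)=1$.
If $i=0$, we apply it to each term separately and get $g(B)=0$.
In both cases $g(M)=g(B)$ whenever $\wit_g(M)=i$.
\end{proof}

\subsection{Random repairs}\label{repairs}

Fix $n\geq k\geq 1$, $m\geq 1$ and $0<p\leq 1/2$. Define $\alpha:=p^k$ and
$\lambda:=\alpha m$. Let $\nu$ be the distribution of a column that contains
each element of $[n]$ independently with probability $p$. For a $k$-element set
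$X\subseteq[n]$, let $A_X$ be the set of columns that include $X$. Then
\begin{equation}\label{overlap}
\nu(A_X)=\alpha,\qquad \nu(A_X\cap A_{X'})\leq p\alpha\quad\text{for }X\neq X'.
\end{equation}
Consider the following experiment.
\begin{enumerate}
\item Choose a $k$-element set $X\subseteq[n]$ uniformly.
\item Choose the $m$ columns of $B$ independently from $\nu$ conditioned on the
complement of $A_X$.
\item Obtain $M$ from $B$ by replacing each column, independently and with
probability $\alpha$, by a fresh sample from $\nu$ conditioned on $A_X$.
\end{enumerate}
The matrix $B$ is never $k$-covering. Given $X$, the columns of $M$ are
independent samples from $\nu$. Thus \emph{$M$ has distribution $\nu^m$ and is
independent of $X$}. We let $\mu_{X,B}$ denote the distribution of $M$ given
$X$ and $B$. The columns are independent also under $\mu_{X,B}$.

Fix a Boolean function $h$ on $n\times m$ matrices. Define
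\begin{align*}
\Gamma_j(M)&:=\{\,c\subseteq[n]\ |\ h(M^{j\leftarrow c})\neq h(M)\,\},\\
I(M)&:=\sum_{j\in[m]}\nu\bigl(\Gamma_j(M)\bigr),\qquad
I_X(M):=\sum_{j\in[m]}\nu\bigl(\Gamma_j(M)\cap A_X\bigr).
\end{align*}
Notice that $I_X(M)\leq\lambda$.

\begin{lemma}\label{tail}
Assume that $h$ is computed by an ordinary circuit with at most $S$ gates and
depth at most $H$. Then for every integer $t\geq 1$,
\[
\Pr_{M\sim\nu^m}\bigl[\,I(M)\geq 4t(10t)^H\,\bigr]\ \leq\ 2S\,2^{-t}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{tailproof}.
\end{proof}

Now let $s\geq 1$ and $0<\theta\leq 1$ satisfy
\begin{equation}\label{sparse}
2sp\lambda\leq\theta^2.
\end{equation}
We call a $k$-element set $X$ \emph{heavy for $M$} if $I_X(M)\geq\theta$.

\begin{lemma}\label{heavy}
If $I(M)<s$, then fewer than $2s/\theta$ sets are heavy for $M$.
\end{lemma}
\begin{proof}
Suppose that $X_1,...,X_r$ are distinct heavy sets, where
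$r=\lceil 2s/\theta\rceil$. By \eqref{overlap} and the Bonferroni inequality,
\[
\nu\bigl(\Gamma_j(M)\bigr)\ \geq\
\sum_{i\in[r]}\nu\bigl(\Gamma_j(M)\cap A_{X_i}\bigr)-\binom r2p\alpha
\]
for each $j$. Summing over $j$ gives $I(M)\geq r\theta-\binom r2p\lambda$.
Since $r-1<2s/\theta$, condition \eqref{sparse} gives
$(r-1)p\lambda\leq\theta$. Hence $I(M)\geq r\theta/2\geq s$, a contradiction.
\end{proof}

\begin{lemma}\label{stable}
Assume that $\Pr_{M\sim\nu^m}[I(M)\geq s]\leq 1/\binom nk$. Then the
probability, over $X$ and $B$, that $h$ is not $8\theta$-stable under
$\mu_{X,B}$ is at most
\[
\frac{3\lambda s}{\theta^2\binom nk}.
\]
\end{lemma}
\begin{proof}
Fix $X$ and $B$, and let $M$ have distribution $\mu:=\mu_{X,B}$. Fix also all
the columns of $M$ except the $j$-th one, and let
$M^\circ:=M^{j\leftarrow B_j}$. Write $\E_j$ for expectation over the $j$-th
column. A variance is at most the mean square distance from any constant, so
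\[
\Var_j(h)\ \leq\ \E_j\bigl(h(M)-h(M^\circ)\bigr)^2\ =\
\nu\bigl(\Gamma_j(M^\circ)\cap A_X\bigr).
\]
We have $M=M^\circ$ with probability $1-\alpha\geq 1/2$. Thus the right-hand
side is at most $2\,\E_j\,\nu(\Gamma_j(M)\cap A_X)$. Theorem \ref{efronstein}
now gives
\[
\Var_\mu(h)\ \leq\ 2\,\E_\mu I_X(M)\ \leq\
2\theta+2\lambda\Pr_\mu[X\text{ is heavy for }M].
\]
If $h$ is not $8\theta$-stable, then both of its values have probability above
$8\theta$, and one has probability at least $1/2$. Then $\Var_\mu(h)>4\theta$,
and therefore
\begin{equation}\label{often}
\Pr_\mu[X\text{ is heavy for }M]\ >\ \theta/\lambda.
\end{equation}

Now let $X$ and $B$ be random. The expectation of the left-hand side of
\eqref{often} is the probability that $X$ is heavy for $M$ in the whole
experiment. There $X$ is uniform and independent of $M$. By Lemma \ref{heavy}
and our assumption, this probability is at most
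\[
\frac{2s/\theta+1}{\binom nk}\ \leq\ \frac{3s}{\theta\binom nk}.
\]
The claim follows by Markov's inequality.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{circuit}
Fix integers $k,w,D\geq 1$, and let $c:=k(2D+5)+2$. For all sufficiently large
$n$ and all $m\geq(\log n)^c$, every DNF-circuit of width $w$ and depth at most
$D$ that recognises the $k$-covering $n\times m$ matrices has at least
$n^k/(\log n)^c$ gates.
\end{theorem}
\begin{proof}
We first fix parameters that depend only on $n,k,w,D$. Define
\begin{align*}
L&:=(2n^k+2n^2+1)^w, & \ell&:=\lceil\log_2(L+1)\rceil,\\
S&:=(n^k+1)(L+1), & H&:=2D+1,\\
t&:=\bigl\lceil\log_2\bigl(2S\tbinom nk\bigr)\bigr\rceil, & s&:=4t(10t)^H,\\
\theta&:=\frac{1}{16(w+1)\ell}, & \Lambda&:=(k+2)\ln n,\\
p&:=\frac{\theta^2}{2s\Lambda}, & m_0&:=\bigl\lceil(k+1)p^{-k}\ln n\bigr\rceil.
\end{align*}
The numbers $\ell$, $t$, $1/\theta$ and $\Lambda$ are $O(\log n)$. Hence
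$s=O((\log n)^{2D+2})$ and $1/p=O((\log n)^{2D+5})$. For large $n$ we thus have
$m_0\leq(\log n)^c\leq n$.

Let $C$ be a circuit as in the statement, with $N$ gates. We may assume that
$N\leq n^k$. By fixing the surplus columns to be empty, we may also assume that
$m=m_0$. Each gate then has at most $L$ terms, so $C$ has $\ell N$ tests.

Every test is computed by an ordinary circuit with at most $S$ gates and depth
at most $H$. Indeed, write each gate of $C$ as an OR of ANDs. The condition
$\wit_g=i$, for $i\neq 0$, is the AND of $T_i$ and the negations of the earlier
terms of $g$. A digit of $\wit_g$ is an OR of such conditions.

Consider the experiment of Section \ref{repairs}. We have
$(k+1)\ln n\leq\lambda\leq\Lambda$, so \eqref{sparse} holds. By Lemma \ref{tail}
and the choice of $t$, every test satisfies the assumption of Lemma
\ref{stable}. Suppose that
\begin{equation}\label{small}
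N\ \leq\ \frac{\theta^2\binom nk}{6\ell\Lambda s}.
\end{equation}
By Lemma \ref{stable} and the union bound, with probability at least $1/2$ the
pair $(X,B)$ is such that all the tests are $8\theta$-stable under $\mu_{X,B}$.

For such a pair we apply Lemma \ref{limit} with $\eta:=8\theta$. This is
possible because $(w+1)\ell\eta=1/2$, and each entry of $M$ differs from that of
$B$ with probability at most $\alpha\leq p\leq\eta$. The circuit rejects $B$,
so it rejects $M$ with $\mu_{X,B}$-probability at least $1-\ell\eta\geq 3/4$.
Altogether, $C$ rejects $M\sim\nu^m$ with probability at least $3/8$.

However, the probability that $M\sim\nu^m$ is not $k$-covering is at most
\[
\binom nk(1-\alpha)^m\ \leq\ n^ke^{-\lambda}\ \leq\ 1/n.
\]
This is a contradiction, and so \eqref{small} fails. Its right-hand side is
$\Omega(n^k/(\log n)^{2D+6})$, and $c\geq 2D+7$.
\end{proof}

For $w\geq k$ and $D\geq 3$, the bound is optimal up to the polylogarithmic
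factor, since one gate for each $k$-element set and two further gates suffice.
Notice also that an ordinary circuit is a DNF-circuit of width one, up to an
extra output gate. The $k$-orthogonal vectors problem, with each of its $k$
lists taken to be the rows of $M$, asks whether $M$ fails to be $k$-covering.
This gives the bound for that problem mentioned in the introduction.

Lemma \ref{translation} and Theorem \ref{circuit} together give the following
criterion.

\begin{corollary}\label{criterion}
A class that encodes $k$-covering is not definable in $\GF_{k-1}$ with built-in
relations.
\end{corollary}

\begin{theorem}\label{hierarchy}
Let $d\geq 0$. The class of finite graphs satisfying $\varepsilon_{d+1}$ is not
definable in $\GF_d$ with built-in relations. In particular, $\GF_{d+1}$ is
strictly more expressive than $\GF_d$ on finite ordered graphs.
\end{theorem}
\begin{proof}
Let $k:=d+1$ and $n>k$. We show that the class encodes $k$-covering. The graph
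$\A(M)$ has the vertex set $[n]\cup([n]\times[k])$. The set $[n]$ is
independent, the set $[n]\times[k]$ is a clique, and $i$ is adjacent to $(j,a)$
iff $i\in M_j$.

If $\A(M)\models\varepsilon_k$, then any $k$ vertices in $[n]$ have a common
neighbour $(j,a)$, and so $M$ is $k$-covering.
Conversely, let $M$ be $k$-covering and let $v_1,...,v_k$ be vertices. If all of
them lie in the clique, any other vertex of the clique is a common neighbour.
Otherwise choose a column $M_j$ containing those $v_i$ that lie in $[n]$. At most
$k-1$ of the vertices $v_i$ lie in the clique, so some vertex $(j,a)$ differs from
all of them. It is a common neighbour.
\end{proof}

Substituting quantifier-free formulae for atoms does not raise dimension. Hence
the $\mathrm{SUF}_2$-sentence $\forall x_1\forall x_2\exists y\,R(x_1,x_2,y)$ is
not definable in $\GF_1$ with built-in relations either.

\section{Dimension of dependencies}

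Fix two disjoint vocabularies, the \emph{source} and the \emph{target}.
By a \emph{dependency} we mean an equality-free sentence
\[
\forall\overline{x}\,\Bigl(\beta(\overline{x})\ \rightarrow\
\bigvee_{i\in[r]}\exists\overline{y}_i\,\gamma_i(\overline{x},\overline{y}_i)\Bigr),
\]
where $r\geq 1$, each $\gamma_i$ is a conjunction of target atoms, and the
\emph{body} $\beta$ is a non-empty conjunction of source atoms in which every
variable of $\overline{x}$ occurs. The conclusion is called the \emph{head}.
For $r=1$ these are the source-to-target tuple-generating dependencies of data
exchange \cite{fkp}.

Join two variables of $\overline{y}_i$ if they occur in a common atom of
$\gamma_i$, and call the connected components \emph{pieces}. The
\emph{frontier} of a piece is the set of variables of $\overline{x}$ that share
an atom of $\gamma_i$ with a variable of the piece. The \emph{width} of a set of
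dependencies is the largest size of a frontier, or $0$ if there are no pieces.
Similar parameters appear in \cite{baget,durand}. The proof below uses the
minimisation of unions of conjunctive queries \cite{cm,sy}, and the familiar use
of cores in reductions, as in \cite{grohe}.

\begin{theorem}\label{dependencies}
Let $\Sigma$ be a finite set of dependencies, let $\K$ be the class of its
finite models, and let $d\geq 0$. The following conditions are equivalent.
\begin{enumerate}
\item $\K$ is definable in $\GF_d$ with built-in relations.
\item $\K$ is definable in $\GF_d$ without built-in relations.
\item $\Sigma$ is logically equivalent to a finite set of dependencies of width
at most $d$.
\end{enumerate}
The least such $d$ is computable from $\Sigma$.
\end{theorem}
\begin{proof}
The third condition implies the second, since each piece can be quantified by a
block of its own. The second implies the first. We shall compute a set
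$\Sigma^*$ equivalent to $\Sigma$, of some width $k$, and show that $\K$ encodes
$k$-covering if $k\geq 1$. By Corollary \ref{criterion}, the first condition then
implies $d\geq k$, and hence the third condition. The least $d$ is thus $k$.

\smallskip
\emph{The set $\Sigma^*$.} Let $\rho\in\Sigma$ have the body $\beta$, with the set
of variables $U$. Consider a dependency $\rho'\in\Sigma$ and a map $f$ from its
universal variables to $U$ that sends each atom of its body to an atom of
$\beta$. Substitute $f$ into the head of $\rho'$, renaming bound variables as
needed. Let $\psi$ be the conjunction of all formulae obtained in this way, and let
$\rho^*:=\forall\overline{x}\,(\beta\rightarrow\psi)$. Then
$\Sigma\models\rho^*$ and $\rho^*\models\rho$.

Write $\psi$ as a disjunction of existentially quantified conjunctions. We regard
the disjuncts as target structures $\J_1,...,\J_r$ whose elements are variables
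and whose domains include $U$. A \emph{$U$-homomorphism} is a homomorphism that
is the identity on $U$. Replace each $\J_i$ by a smallest induced substructure
into which it has a $U$-homomorphism. Then repeatedly delete a disjunct into
which another one has a $U$-homomorphism. These steps preserve equivalence, and
afterwards the following conditions hold.
\begin{enumerate}
\item[(a)] There is no $U$-homomorphism $\J_i\to\J_{i'}$ for $i\neq i'$.
\item[(b)] Every $U$-homomorphism $\J_i\to\J_i$ is an automorphism.
\item[(c)] The expansion of $\J_i$ by the source atoms of $\beta$ is a model of
$\Sigma$.
\end{enumerate}
For (c), notice that an assignment satisfying a body in this expansion takes its
values in $U$, and so is one of the maps $f$ above. The corresponding head holds
because $\psi$ does. Let $\Sigma^*$ consist of the dependencies $\rho^*$, written
in this form.

\smallskip
\emph{The encoding.} Assume that $\Sigma^*$ has width $k\geq 1$. Choose $\rho^*$
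and one of its disjuncts, say $\J_1$, having a piece $Z$ with a frontier
$F=\{u_1,...,u_k\}$ of size $k$. Let $\M$ be the model given by (c) for $\J_1$.

Let $M$ be an $n\times n$ matrix. The elements of $\A(M)$ are the pairs $(v,i)$
with $v\in F\cup Z$ and $i\in[n]$, together with the pairs $(v,1)$ for the other
elements $v$ of $\M$. Let $\pi$ be the projection to the first component. A tuple
belongs to a relation of $\A(M)$ iff its projection belongs to that relation of
$\M$ and, whenever the tuple contains an element $(z,j)$ with $z\in Z$,
\begin{enumerate}
\item[(d)] all its elements $(z',j')$ with $z'\in Z$ satisfy $j'=j$, and
\item[(e)] all its elements $(u,i)$ with $u\in F$ satisfy $i\in M_j$.
\end{enumerate}
The map $\pi$ is a homomorphism, and the first two requirements of an encoding
are met. It remains to prove that $\A(M)\models\Sigma^*$ iff $M$ is $k$-covering.

\smallskip
Assume that $\A(M)\models\Sigma^*$, and let $i_1,...,i_k\in[n]$. Define
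$e(u_a):=(u_a,i_a)$ for $a\in[k]$, and $e(u):=(u,1)$ for $u\in U\setminus F$. This
assignment satisfies the body of $\rho^*$. Hence it extends to a homomorphism $h$
from one of the disjuncts of $\rho^*$ into $\A(M)$. Now $g:=\pi\circ h$ is a
$U$-homomorphism into $\J_1$. By (a) and (b), the disjunct is $\J_1$ and $g$ is an
automorphism. Replacing $h$ by $h\circ g^{-1}$, which still extends $e$, we may
assume that $\pi\circ h$ is the identity.

Since $Z$ is connected, (d) gives a single $j$ such that $h(z)=(z,j)$ for all
$z\in Z$. Each $u_a$ shares an atom with an element of $Z$, so (e) gives
$i_a\in M_j$. Thus $M$ is $k$-covering.

\smallskip
Assume then that $M$ is $k$-covering. Let an assignment $e$ satisfy the body of
some dependency of $\Sigma^*$ in $\A(M)$. Then $\pi\circ e$ satisfies the body in
$\M$, and takes its values in $U$. By (c), it extends to a homomorphism $g$ from
one of the disjuncts of the head into $\M$. We lift $g$ to $\A(M)$. Atoms
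without existential variables already hold under $e$, as they involve no element
over $Z$.

Consider a piece of the disjunct. Let $W$ be the set of all $i$ such that $e$ maps
some variable in the frontier of this piece to a pair $(u,i)$ with $u\in F$. If
there is no such $i$, let $W:=\{1\}$. Since $\Sigma^*$ has width $k$, we have
$|W|\leq k$. Choose $j$ with $W\subseteq M_j$, and choose $i_0\in W$. Send each
variable $y$ of the piece to
\[
\begin{cases}
(g(y),j)&\text{if }g(y)\in Z,\\
(g(y),i_0)&\text{if }g(y)\in F,\\
(g(y),1)&\text{otherwise.}
\end{cases}
\]
An atom that meets the piece has all its variables in the piece or its frontier,
so its image satisfies (d) and (e). Doing this for each piece gives the required
witnesses. Hence $\A(M)\models\Sigma^*$.
\end{proof}

The theorem fails if key constraints are allowed on the target. Let $\chi$ be the
conjunction of the dependency
\[
\forall x\forall y\,\bigl(P(x)\wedge P(y)\rightarrow
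\exists z\,(L(z,x)\wedge R(z,y))\bigr)
\]
and the two keys
$\forall z\forall x\forall y\,(Q(z,x)\wedge Q(z,y)\rightarrow x=y)$ for
$Q\in\{L,R\}$. Notice that $\chi\in\GF_2$.

\begin{proposition}\label{keys}
On finite linearly ordered structures, $\chi$ is equivalent to a
$\GF_1$-sentence. On finite structures without an order, it is not.
\end{proposition}
\begin{proof}
See Appendix \ref{keysproof}.
\end{proof}

\section{Conclusion}

We have shown that dimension gives a strict hierarchy on finite ordered graphs,
and that the levels are separated by the sentences $\varepsilon_k$ even in the
presence of arbitrary built-in relations. No supply of additional variables inside
the blocks makes up for one missing free variable. For equality-free
source-to-target dependencies, the same argument identifies the dimension exactly.

Two questions remain. Our lower bound uses the fact that all the free variables of
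the inner block of $\varepsilon_k$ are universally quantified. We do not know
whether $\exists x_1\forall x_2\exists y\,(R(x_1,y)\wedge S(x_2,y))$ is
one-dimensional on finite ordered structures. Also, Proposition \ref{keys} shows
that an order can lower the dimension of a first-order sentence by one. It would
be interesting to know how large the drop can be.

\appendix

\section{Proof of Lemma \ref{tail}}\label{tailproof}

Let $q:=(10t)^{-H}$. We first recall the usual consequence of Theorem
\ref{switching}. Let $f$ be computed by an ordinary circuit with at most $S$ gates
and depth at most $H$. A $q$-random restriction is a composition of $H$
independent $1/(10t)$-random restrictions. If all the inputs of a gate have
decision trees of depth at most $t$, then the gate is a DNF or a CNF of width at
most $t$. After the next restriction it has such a decision tree too, except with
probability at most $2^{-t}$. Proceeding level by level, we see that after a
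$q$-random restriction, $f$ has decision tree depth above $t$ with probability at
most $S2^{-t}$.

Let $M^0$ and $M^1$ be independent samples from $\nu^m$. For $z\in\{0,1\}^m$, let
$M^z$ be the matrix whose $j$-th column is the $j$-th column of $M^{z_j}$. When
$M^0$ and $M^1$ are fixed, each entry of $M^z$ is a constant, a variable $z_j$, or
its negation. Thus $f(z):=h(M^z)$ has an ordinary circuit with at most $S$ gates
and depth at most $H$.

Choose $z$ uniformly, and let $J\subseteq[m]$ contain each index independently with
probability $q$. Fixing the variables outside $J$ according to $z$ is a $q$-random
restriction. Let $Y$ be the number of $j\in J$ such that flipping $z_j$ changes
$f(z)$. A decision tree for the restricted function must query all these variables
on the input $z$. Hence
\[
\Pr[Y>t]\ \leq\ S2^{-t}.
\]

Let $M:=M^z$ and $M':=M^{\overline{z}}$, where $\overline{z}$ is the complement of
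$z$. These are independent samples from $\nu^m$, and they are independent of $J$.
The number $Y$ counts the indices $j\in J$ with $M'_j\in\Gamma_j(M)$. Given $M$, it
is therefore a sum of independent indicator variables with mean $a:=qI(M)$ and
variance at most $a$. If $a\geq 4t$, then Chebyshev's inequality gives
\[
\Pr[Y\leq t\mid M]\ \leq\ \frac{a}{(3a/4)^2}\ \leq\ \frac49.
\]
Consequently $\Pr[qI(M)\geq 4t]\leq 2\Pr[Y>t]\leq 2S2^{-t}$. \qed

\section{Proof of Proposition \ref{keys}}\label{keysproof}

\textbf{With an order.} Let $\mathit{Code}(z,x,y)$ abbreviate
$P(x)\wedge P(y)\wedge L(z,x)\wedge R(z,y)$. When the keys hold, each element codes
at most one pair, and $\chi$ says that every pair of elements of $P$ is coded.
Define
\begin{align*}
\mathit{First}(y)&:=\neg\exists u\,(P(u)\wedge u<y),\\
\mathit{Last}(y)&:=\neg\exists u\,(P(u)\wedge y<u),\\
\mathit{Step}(s)&:=\exists x\exists y\,(\mathit{Code}(s,x,y)\wedge x<y)\\
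&\qquad\wedge\ \neg\exists x\exists y\exists u\,
(\mathit{Code}(s,x,y)\wedge P(u)\wedge x<u\wedge u<y).
\end{align*}
Under the keys, $\mathit{Step}(s)$ says that $s$ codes two consecutive elements of
$P$. Let $\chi_<$ be the conjunction of the keys and the two sentences
\[
\forall x\,\Bigl(P(x)\rightarrow\exists z\exists y\,
\bigl(\mathit{Code}(z,x,y)\wedge\mathit{First}(y)\bigr)\Bigr)
\]
and
\begin{multline*}
\forall z\,\Bigl(\exists x\exists y\,
\bigl(\mathit{Code}(z,x,y)\wedge\neg\mathit{Last}(y)\bigr)\ \rightarrow\\
\exists x\exists y\exists y'\exists s\exists z'\,
\bigl(\mathit{Code}(z,x,y)\wedge\mathit{Code}(s,y,y')\wedge\mathit{Step}(s)
\wedge\mathit{Code}(z',x,y')\bigr)\Bigr).
\end{multline*}
Then $\chi_<\in\GF_1$. In a finite ordered model of $\chi$, both sentences hold,
because all the pairs they ask for are coded. Conversely, assume $\chi_<$ and let
$x\in P$. The first sentence says that $(x,y)$ is coded for the least $y\in P$. By
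the second sentence and the keys, if $(x,y)$ is coded and $y'$ is the next element
of $P$, then $(x,y')$ is coded. By induction along the finite order, $\chi$ holds.

\medskip\noindent
\textbf{Without an order.} Let $\varphi$ be a $\GF_1$-sentence over $\{P,L,R\}$.
Let $w\geq 1$ bound the number of variables quantified or left free by any one of
its blocks, and let $n:=4w$. Let $\A$ have the domain $[n]\cup[n]^2$, with $P=[n]$
and with $L$ and $R$ relating each pair to its first and second component,
respectively. Call two points $a,b\in[n]$ \emph{opposite} if $|a-b|=n/2$. Let $\B$
be the substructure obtained by omitting all pairs of opposite points. Then
$\A\models\chi$ and $\B\not\models\chi$.

Every permutation of $[n]$ induces an automorphism of $\A$. Consider at most $w$
elements of $\A$, possibly with a distinguished one that lies in $\B$. We claim that
some automorphism moves all of them into $\B$ and fixes the distinguished one. The
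elements involve at most $2w$ points. Keep the points of the distinguished element
fixed; they are not opposite. Send the remaining points, one by one, to points that
are neither equal nor opposite to an image already chosen. At most $2(2w-1)<n$
points are excluded at each step. Any permutation extending this injection proves
the claim.

It follows by induction that each subformula of $\varphi$ has the same truth value
in $\A$ and $\B$ under assignments into $\B$. The only non-trivial case is that of a
block. Witnesses in $\B$ remain witnesses in $\A$ by the induction hypothesis.
Witnesses in $\A$ can be moved into $\B$ by an automorphism that fixes the value of
the free variable, if there is one, and the induction hypothesis then applies.
Hence $\varphi$ does not distinguish $\A$ from $\B$, and so it is not equivalent to
$\chi$. \qed

\end{document}
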